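# From Regret to Robust Stability for Adaptive Control of Linear Dynamical Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** For linear feedback policies, linear regret is known to imply asymptotic stability. For nonlinear and adaptive policies this is false. We show that the implication is restored, in a much stronger form, by a model-free normalization that uses the policy as a black box. We consider any shift-invariant family of partially observed linear time-varying systems that are uniformly bounded, stabilizable and detectable, with costs of quadratic growth in the output and the input. A deterministic policy with linear worst-case regret becomes exponentially input-to-state stable, with polynomial gain. For randomized policies, linear expected regret suffices, even if it holds only under Gaussian actuator and sensor noise. The normalized loop is then exponentially input-to-state stable in any prescribed moment below two, against unbounded disturbances that react to the input. A high-probability regret bound gives any prescribed moment. Finally, for locally Lipschitz costs, a high-probability regret bound $\tilde O(T^\alpha)$ against stable linear controllers can be combined with a mean-square gain $O(\Gamma)$ at an expected regret of $\tilde O(T^\alpha)+O(T/\Gamma^2)$. The last term cannot be improved in general.

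## 1. Introduction

Online learning and adaptive control certify a controller in different ways. The former bounds its regret, usually for disturbances that have a known size and are fixed in advance, or that follow a given distribution. The latter asks for stability, preferably of a kind that survives modelling errors. Such errors act as disturbances that react to the input and grow with the state, so a regret bound does not cover them. It has been known since Rohrs et al. (1985) that they can destabilize an adaptive loop.

Karapetyan et al. (2022) asked what regret says about stability. For linear state feedback with gains that do not depend on the trajectory, they proved, under regularity assumptions, that linear regret implies asymptotic stability. They left adaptive policies open. Nonhoff and Müller (2023) relate bounded regret to asymptotic stability in the absence of noise. For general policies the evidence is negative: small regret is compatible with infinitely many mistakes (Ho et al., 2021) and with an unbounded state (Ho, 2026).

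The two kinds of guarantee have therefore been pursued separately. Sublinear regret on unknown systems is attained by Hazan et al. (2020), Simchowitz et al. (2020), Simchowitz (2020) and Chen and Hazan (2021). Exponential stability or finite gain is attained, for particular families of systems, by the purpose-built controllers of Miller and Shahab (2018), Rantzer (2021) and Ghai et al. (2022). A learning algorithm can also be guarded by a fallback controller, as in Wang and Janson (2021), but a stabilizing controller must then be known.

In this work we show that the regret guarantee itself supplies the stabilizing controller. The policy is run on rescaled signals, and no model is identified. Under the assumptions of Section 2, we show the following:

(a) A deterministic policy with linear worst-case regret can be normalized into an exponentially input-to-state stable (ISS) one. Hence linear regret is attainable on a family of systems if and only if exponential ISS is.

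(b) The same holds for randomized policies, with stability in $q$-th mean for a range of $q$ set by the moments of the regret. The regret bound is needed only for bounded disturbances fixed in advance, or only for Gaussian actuator and sensor noise. The conclusion covers unbounded disturbances that react to the current input.

(c) A sublinear high-probability regret rate against stable linear controllers can be retained together with a mean-square gain $O(\Gamma)$, at an additional regret $O(T/\Gamma^2)$. This price is optimal.

The proofs rest on two observations. First, to a policy that controls a linear system, a slow change of units looks like a small disturbance. A policy that keeps the state bounded in shrinking units therefore drives it to zero. Second, over $N$ steps a disturbance of size $N^{-1/2}$ can be hidden statistically in a dither, while the logarithm of the unit falls by order $N^{1/2}$.

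Several ingredients are borrowed. Normalizing signals are classical in adaptive control (Ioannou and Sun, 1996), and ours is a norm estimator in the sense of Sontag and Wang (1997). Zooming in and out comes from quantized control of known systems (Brockett and Liberzon, 2000; Liberzon and Nešić, 2007). A disturbance aligned with the state appears in the proof of Karapetyan et al. (2022). Gaussian changes of measure are used in online control by Kakade et al. (2020), and Haghtalab et al. (2021) use noise to reduce adaptive adversaries to oblivious ones.

*Notation:* $\|\cdot\|$ is the Euclidean or spectral norm, and $\mathbf 1$ is an indicator. The constant $C$ may change from line to line. It never depends on time, on the disturbances, or on the member of the family being controlled.

## 2. Problem Setup

### 2.1 Preliminaries

Consider a family $\mathcal P$ of linear time-varying systems

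$$x_{t+1}=A_tx_t+B_tu_t+w_t,\qquad y_t=H_tx_t+e_t. \tag{1}$$

The input and output dimensions are fixed, and the state dimension is arbitrary. The accumulated cost and the energy are

$$J_T=\sum_{t=0}^Tc_t(y_t,u_t),\qquad \mathcal E_T=\sum_{t=0}^T\big(\|y_t\|^2+\|u_t\|^2\big).$$

The stage costs are chosen in advance from a given class of functions. All regret bounds are understood to hold for every such choice.

**Policies:** A policy $\mu$ computes $u_t$ measurably from $y_0,\dots,y_t$, the past stage costs, and possibly a random seed. It is not told which system it controls. A policy with a regret bound may depend on the horizon $T$. The policies we construct do not.

**Disturbances:** The data $(x_0,w,e)$ are *nominal* if they are fixed in advance and $\|x_0\|,\|w_t\|,\|e_t\|\le1$. Disturbances are *reactive* if $(w_t,e_{t+1})$ is any measurable function of the signals up to and including $u_t$, and of a seed independent of the policy's randomness. Reactive disturbances need not be bounded, and they include all fixed sequences. We write

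$$d_t=\|w_{t-1}\|+\|e_t\|,\qquad w_{-1}:=x_0.$$

**Benchmark Controller:** Let $J_T^\star$ be the infimum of $J_T$ over all input sequences, given the system and the realized data. The regret is $\mathcal R_T=J_T-J_T^\star\ge0$.

**Definition 2.1** (Linear Regret). Let $r\ge1$. A policy has linear regret on $\mathcal P$ if one of the following holds, with constants common to all systems in $\mathcal P$.

- **(W)** It is deterministic, and $\mathcal R_T\le C_0+C_wT$ for all $T$ and all nominal data.
- **(M$_r$)** $(\mathbb E\mathcal R_T^r)^{1/r}\le C_0+C_wT$ for all $T$ and all nominal data.
- **(G$_r$)** The bound in (M$_r$) holds for $\|x_0\|\le1$, $w_t=B_ta_t$ and $e_t=b_t$, where the $a_t,b_t$ are independent standard Gaussian vectors.
- **(H)** For some $k\ge0$, all large $T$ and all nominal data, $\mathcal R_T\le C_wT\log^kT$ with probability at least $1-e^{-\log^2T}$.

Condition (M$_1$) is linear expected regret. Condition (H) covers bounds that are polylogarithmic in the inverse failure probability.

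**Definition 2.2** (Exponential ISS). A policy is exponentially ISS on $\mathcal P$ in $q$-th mean if there exist $C$ and $\lambda\in(0,1)$ such that

$$\mathbb E\big(\|x_t\|+\|u_t\|\big)^q\le C\sum_{i=0}^t\lambda^{t-i}\,\mathbb E d_i^q \tag{2}$$

for all systems in $\mathcal P$, all $t$, all $x_0$ and all reactive disturbances. A deterministic policy is called exponentially ISS if this holds with $q=1$.

For a deterministic policy, (2) contains global exponential stability, bounded input bounded state stability, and a finite $\ell_p$ gain for every $p\in[1,\infty]$.

**Assumption 2.3** (System Dynamics). There are known $L\ge1$ and $\delta\in(0,1)$ such that the following hold for every system in $\mathcal P$.

i. $\|A_t\|,\|B_t\|,\|H_t\|\le L$.

ii. There exist gains $\bar K_t,\bar F_t$ of norm at most $L$ such that the transition matrices of $A_t-B_t\bar K_t$ and of $A_t-\bar F_tH_t$ satisfy $\|\Phi(t,i)\|\le L\delta^{t-i}$.

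iii. The system obtained by starting at any later time also belongs to $\mathcal P$.

The gains in ii are unknown. They may depend on the system, including its future, and are used only in the analysis. Item iii is automatic for time-invariant systems.

**Assumption 2.4** (Stage Costs). There are $\underline M,\overline M>0$ such that

$$\underline M(\|y\|^2+\|u\|^2)\le c_t(y,u)\le\overline M(\|y\|^2+\|u\|^2).$$

The input $u_t=-\bar K_tx_t$ is available to the benchmark, so these assumptions give

$$\mathcal E_T\le C\Big(\mathcal R_T+\sum_{t=0}^Td_t^2\Big). \tag{3}$$

We use two scalar filters, initialized with $m_{-1}=D_{-1}=0$ and $u_{-1}=0$:

$$m_t=\delta m_{t-1}+\|y_t\|+\|u_{t-1}\|,\qquad D_t=\delta D_{t-1}+d_t.$$

The controller knows $m_t$ but not $D_t$.

**Lemma 2.5.** Under Assumption 2.3, with $\kappa=L^2/\delta$, every trajectory of (1) satisfies $m_0\le LD_0$ and

$$\|x_t\|\le\kappa(m_t+D_t),\qquad m_{t+1}\le C\big(m_t+\|u_t\|+D_{t+1}\big). \tag{4}$$

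*Proof.* The bound on $m_0=\|y_0\|$ is immediate. For the first inequality in (4), unroll

$$x_{t+1}=(A_t-\bar F_tH_t)x_t+\bar F_t(y_t-e_t)+B_tu_t+w_t.$$

For the second, combine the first with $\|y_{t+1}\|\le L^2(\|x_t\|+\|u_t\|)+Ld_{t+1}$ and $D_t\le D_{t+1}/\delta$. ∎

### 2.2 Relation to State Feedback Problems

If $H_t=I$, then $y_{t+1}=A_ty_t+B_tu_t+(w_t+e_{t+1}-A_te_t)$. A regret bound for exact state measurements, with initial states and disturbances of norm at most $L+2$, therefore covers all nominal data. Moreover, a uniformly stable benchmark has cost $O(T)$ on nominal data. Linear or sublinear regret against it thus implies linear regret in the sense above.

## 3. Main Results

We begin with an example showing that a nonlinear policy has to be modified before stability can be concluded.

**Example 3.1.** Let $x_{t+1}=x_t+u_t+w_t$ and $\mu(x)=-x+\operatorname{sat}(2x)$, where $\operatorname{sat}$ clips to $[-1,1]$. For $|x_0|,|w_t|\le1$ we have $|x_t|\le2$, so the regret is linear. Yet without disturbances every nonzero initial state converges to $\pm1$.

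Now apply $u_t=s_t\mu(x_t/s_t)$, with $s_0=|x_0|$ and $1/s_t=1/s_{t-1}+1/|x_t|$. Without disturbances, $s_t=2^{-t}|x_0|$ and $x_t=2^{1-t}x_0$ for $t\ge1$.

### 3.1 Undisturbed Systems

The rescaling in Example 3.1 works for every deterministic state feedback policy. This first result needs neither Assumption 2.3 nor knowledge of any constant.

**Theorem 3.2.** Let $y_t=x_t$ and $\gamma\ge1$. Suppose a deterministic, horizon-independent policy $\mu$ ensures $\sum_{t=1}^T\|x_t\|^2\le C_0+\gamma^2T$ for all $T$ whenever $\|x_0\|,\|w_t\|\le1$. Set

$$s_0=\|x_0\|,\qquad 1/s_t=1/s_{t-1}+1/\|x_t\|.$$

Feed $x_t/s_t$ to $\mu$ and apply $s_t$ times its answer. Once the state is zero, apply zero. Then, for $w=0$, every $x_0$ and every $T\ge1$,

$$\|x_T\|\le\|x_0\|\sqrt{C_0+\gamma^2T}\,\Big(1-\big(\gamma^2+C_0/T\big)^{-1/2}\Big)^T.$$

*Proof.* We may assume that $x_0,\dots,x_T$ are nonzero. Let $\xi_t=x_t/s_t$, and let $v_t$ be the answer of $\mu$. Then $\|\xi_0\|=1$ and

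$$\xi_{t+1}=A_t\xi_t+B_tv_t+x_{t+1}/\|x_{t+1}\|.$$

This is a closed-loop trajectory of $\mu$ with disturbances of norm one, so $\sum_{t=1}^T\|\xi_t\|^2\le C_0+\gamma^2T$. Also $s_t/s_{t-1}=1-1/\|\xi_t\|>0$. The function $z\mapsto\log(1-z^{-1/2})$ is concave and increasing on $(1,\infty)$. Jensen's inequality gives $s_T\le s_0(1-(\gamma^2+C_0/T)^{-1/2})^T$, and the claim follows from $\|x_T\|=s_T\|\xi_T\|$. ∎

The asymptotic rate $1-1/\gamma$ is optimal, as the uncontrolled system $x_{t+1}=(1-1/\gamma)x_t+w_t$ shows. A linear policy is unchanged by the rescaling, which explains why no modification is needed in that case.

### 3.2 Deterministic Policies

Real disturbances eventually exceed a shrinking scale. The regret bound then says nothing about the policy, and the controller cannot observe when this happens. We handle this with restarts.

**Normalized Policy:** The parameters are an integer $N\ge1$, a zoom step $\eta\in(0,1]$, a dither level $\sigma\in[0,1]$ and a threshold $G\ge1$. Time is divided into episodes. If an episode starts at a time $\tau$ with $m_\tau=0$, it applies $u_\tau=0$ and ends at $\tau+1$. Otherwise it proceeds as follows.

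1. Start a fresh copy of $\mu$ with horizon $2N$ and any fixed admissible cost sequence. Choose a timer $\ell\in\{N+1,\dots,2N\}$.
2. Set $s_\tau=2\kappa m_\tau$, and $1/s_t=1/s_{t-1}+\eta/m_t$ for $t>\tau$.
3. At time $t$, draw fresh standard Gaussian vectors $a_t,b_t$. Feed $\tilde y_t=y_t/s_t+\sigma b_t$ to the copy and obtain its answer $v_t$. Apply $s_t(v_t+\sigma a_t)$, projected onto the ball of radius $Gm_\tau$.
4. End at the first time $\tau'>\tau$ at which $m_{\tau'}\notin(m_\tau/8,\,Gm_\tau]$ or $\tau'=\tau+\ell$. The next episode starts at $\tau'$ and chooses $u_{\tau'}$.

By construction and (4), for $\tau\le t<\tau'$,

$$m_t\le Gm_\tau,\qquad \|u_t\|\le Gm_\tau\le8Gm_t,\qquad m_{\tau'}\le C(Gm_\tau+D_{\tau'}). \tag{5}$$

Let $\vartheta=\eta/(17N)$. Call an episode *quiet* if $D_t\le\vartheta m_\tau$ for all $t\in[\tau,\tau']$. A quiet episode with $m_\tau=0$ has $m_{\tau'}=0$. For an episode that is not quiet, (5) gives

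$$m_{\tau'}\le CG\vartheta^{-1}\max_{\tau\le t\le\tau'}D_t. \tag{6}$$

It remains to study quiet episodes. Relabel the starting time as $0$ and assume $m_0>0$ and $D_0\le\vartheta m_0$. Run the episode with its timer disabled. Let $\varrho$ be the first $t\ge1$ with $D_t>\vartheta m_0$ or $m_t\notin(m_0/8,Gm_0]$, capped at $2N+1$. If the actual episode is quiet, it ends at $\min\{\varrho,\ell\}$.

**Lemma 3.3.** Under Assumption 2.3, the signals $(\tilde y_t,v_t)_{t<\varrho}$ extend to a trajectory, on $0\le t\le2N$, of the copy of $\mu$ in closed loop with

$$\xi_{t+1}=A_t\xi_t+B_t(v_t+\sigma a_t)+\omega_t,\qquad \tilde y_t=H_t\xi_t+\sigma b_t+\epsilon_t. \tag{7}$$

Here $\|\xi_0\|\le1$, $\|\omega_t\|\le3\kappa\eta$ and $\|\epsilon_t\|\le\eta$, and $\omega_{t-1},\epsilon_t$ are determined before $a_t,b_t$ are drawn. Define

$$Z^2=1+\frac1N\sum_{t=0}^{2N}\big(\|\tilde y_t\|^2+\|v_t\|^2+\sigma^2\|a_t\|^2+\sigma^2\|b_t\|^2\big).$$

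Then, with $C$ depending only on $L$ and $\delta$:

(a) If $\varrho\le2N$, $D_\varrho\le\vartheta m_0$ and $m_\varrho>Gm_0$, then $G\le C\sqrt N Z$.

(b) $\displaystyle\sum_{N<t<\varrho}m_t^2\le CNZ^2e^{-\eta N/(CZ)}\,m_0^2$.

*Proof.* For $t<\varrho$ we have $m_t>m_0/8$, and hence $1/s_t\le17N/m_0$. We also have $D_t\le m_t$, so $\|x_t\|\le2\kappa m_t$ by (4). Put $\xi_t=x_t/s_t$ and $\epsilon_t=e_t/s_t$. Then $\|\xi_0\|\le1$ and $\|\epsilon_t\|\le\eta$.

If $t+1<\varrho$, the projection is inactive at time $t$, since otherwise $m_{t+1}>Gm_0$. Thus (7) holds with

$$\omega_t=\frac{w_t}{s_t}+\eta\frac{x_{t+1}}{m_{t+1}},\qquad \|\omega_t\|\le\eta+2\kappa\eta\le3\kappa\eta.$$

For $t\ge\varrho$, set $\omega_{t-1}=0$ and $\epsilon_t=0$, and continue the copy on (7). Whether $t<\varrho$ is known before $a_t,b_t$ are drawn. This proves the first claim.

Let $\hat m_t=m_t/s_t$. Then $\hat m_0\le1$ and, for $1\le t<\varrho$,

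$$\hat m_t=\eta+\frac{m_t}{s_{t-1}}\le1+\delta\hat m_{t-1}+\|v_{t-1}+\sigma a_{t-1}\|+\|\tilde y_t-\sigma b_t\|,$$

where we used $s_t\le s_{t-1}$. Young's convolution inequality yields

$$\sum_{t<\varrho}\hat m_t^2\le CNZ^2. \tag{8}$$

In particular $m_{\varrho-1}+\|u_{\varrho-1}\|\le Cs_0\sqrt NZ$, and (4) gives (a).

For (b), assume $\varrho>N+1$, as otherwise the sum is empty. We have $s_i/s_{i-1}=1-\eta/\hat m_i$. By Cauchy–Schwarz and (8),

$$\sum_{i=1}^N\frac1{\hat m_i}\ge\frac{N^2}{\sum_{i=1}^N\hat m_i}\ge\frac N{CZ}.$$

Hence $s_t\le s_0e^{-\eta N/(CZ)}$ for $N<t<\varrho$. Now use $m_t=s_t\hat m_t$ and (8). ∎

By (3), a policy satisfying (W) has $\mathcal E_T\le\gamma^2T$ for all $T\ge1$ and all nominal data, for some $\gamma\ge2$.

**Theorem 3.4.** Let Assumptions 2.3 and 2.4 hold, and let $\mu$ satisfy (W), with $\gamma$ as above. There are parameters, depending only on $L,\delta,\gamma$, for which the normalized policy is deterministic and

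$$\|x_t\|+\|u_t\|\le C\gamma^4\log^2\gamma\;\max_{i\le t}\,e^{-(t-i)/(C\gamma\log\gamma)}\,d_i$$

for all systems in $\mathcal P$, all initial states and all disturbances. The constant $C$ depends only on $L$ and $\delta$.

*Proof.* Take $\sigma=0$, $\ell=2N$ and $\eta=1/(3\kappa)$. The data in (7) are then nominal, so $Z\le2\gamma$ by Assumption 2.3.iii. Take $N=\lceil C'\gamma\log\gamma\rceil$ and $G=C'\gamma\sqrt N$, with $C'$ large.

The situation in Lemma 3.3(a) cannot occur. The right side of Lemma 3.3(b) is below $m_0^2/64$, which forces $\varrho\le N+1$. Every quiet episode therefore ends with $m_{\tau'}\le m_\tau/8$.

Let $\lambda=8^{-1/(2N)}$ and $\bar d_t=\max_{i\le t}\lambda^{t-i}d_i$. For large $C'$ we have $\lambda\ge\sqrt\delta$, so $D_t\le C\bar d_t$. Moreover, $\bar d_t\le8\bar d_{t'}$ whenever $t\le t'\le t+2N$. Starting from $m_0\le LD_0$, the contraction and (6) give by induction

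$$m_\tau\le CG\vartheta^{-1}\bar d_\tau$$

at every starting time. By (4) and (5), $\|x_t\|+\|u_t\|\le CG^2\vartheta^{-1}\bar d_t$ for all $t$. Finally, $G^2/\vartheta\le C\gamma^2N^2$. ∎

### 3.3 Randomized Policies

The preceding proof fails for randomized policies. The disturbance $\omega_t$ in (7) depends on the policy's own random choices, so it is neither nominal nor Gaussian. The dither removes this obstacle.

**Theorem 3.5.** Let Assumptions 2.3 and 2.4 hold, and let $q\ge1$. Suppose that $\mu$ satisfies (H), or that it satisfies (M$_r$) or (G$_r$) with

$$2r>\max\{q,\,3q-4\}.$$

Then the normalized policy, with suitable parameters and independent uniform timers, is exponentially ISS on $\mathcal P$ in $q$-th mean. The parameters depend only on $q$, the input and output dimensions, and the constants in the hypotheses.

In particular, linear expected regret gives any $q\in[1,2)$, and any moment $r>1$ gives mean-square stability.

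*Proof.* Under (H), fix any $r\ge1$ satisfying the displayed inequality. Fix $p$ with $\max\{q,3q-4\}<p<2r$. In Steps 1–3, constants do not depend on $N$ or $G$.

*Step 1: a Gaussian test.* Run $\mu$ with horizon $2N$ from $\|x_0\|\le1$, with $w_t=\sigma B_ta'_t$ and $e_t=\sigma b'_t$ for independent standard Gaussian $a'_t,b'_t$. Denote its law by $\mathbb P'$. We claim that there are $\sigma\in[N^{-1/4},1]$ and an event $\Omega$ such that

$$\mathbb E'\big[(\mathcal E_{2N}/N)^r\mathbf 1_\Omega\big]\le N^{o(1)},\qquad \mathbb P'(\Omega^c)\le\pi_N, \tag{9}$$

uniformly over $\mathcal P$ and $x_0$, where $\pi_N$ decays faster than every power of $N$.

Under (G$_r$), take $\sigma=1$, let $\Omega$ be the whole space, and use (3). Under (M$_r$), take $\sigma=N^{-1/4}$, and let $\Omega$ be the event that $\sigma L\|a'_t\|\le1$ and $\sigma\|b'_t\|\le1$ for all $t\le2N$. Its complement has probability at most $CNe^{-\sqrt N/C}$. Conditionally on a noise realization in $\Omega$ the data are nominal, and (3) applies. Under (H), use the same $\sigma$ and intersect this event with the event that the regret bound holds.

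*Step 2: hiding the zoom in the dither.* Use this $\sigma$, and set

$$\eta=\sigma/\sqrt N,\qquad G=N^{p/(p-q)}.$$

Condition on the past of an episode and on the seed of the disturbance, and consider (7). Define

$$\zeta_0=0,\qquad \zeta_{t+1}=(A_t-B_t\bar K_t)\zeta_t+\omega_t.$$

Then $\|\zeta_t\|\le C\eta$, and $\xi'_t=\xi_t-\zeta_t$ satisfies

$$\xi'_{t+1}=A_t\xi'_t+B_t(v_t+\sigma a'_t),\qquad \tilde y_t=H_t\xi'_t+\sigma b'_t. \tag{10}$$

Here $g'_t=(a'_t,b'_t)$ is obtained from $g_t=(a_t,b_t)$ by the shift

$$g'_t=g_t+h_t,\qquad h_t=\sigma^{-1}\big(\bar K_t\zeta_t,\;H_t\zeta_t+\epsilon_t\big).$$

The shift $h_t$ is determined before $g_t$ is drawn, and surely $\sum_{t\le2N}\|h_t\|^2\le CN\eta^2/\sigma^2=C$.

Define a probability measure $\mathbb P'$ by

$$\frac{d\mathbb P'}{d\mathbb P}=\exp\Big(-\sum_th_t^\top g_t-\frac12\sum_t\|h_t\|^2\Big).$$

Completing the square at each step shows that, under $\mathbb P'$, the $g'_t$ are independent standard Gaussian vectors. They are independent of the seed of the copy, whose law is unchanged. By (10) and Assumption 2.3.iii, the copy is therefore running the test of Step 1 under $\mathbb P'$.

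The inverse density is $\Lambda=\exp(\sum_th_t^\top g'_t-\frac12\sum_t\|h_t\|^2)$. For any $\nu>1$, the variable $\exp(\nu\sum_th_t^\top g'_t-\frac{\nu^2}2\sum_t\|h_t\|^2)$ has $\mathbb P'$-mean one, so $\mathbb E'\Lambda^\nu\le e^{C\nu^2}$. From (9) and $g_t=g'_t-h_t$ we also obtain $\mathbb E'[Z^{2r}\mathbf 1_\Omega]\le N^{o(1)}$. Hölder's inequality with exponent $2r/p$ now gives

$$\mathbb E[Z^p\mathbf 1_\Omega]\le N^{o(1)},\qquad \mathbb P(\Omega^c)\le C\pi_N^{p/(2r)}. \tag{11}$$

*Step 3: quiet episodes contract.* Let $\mathcal Q$ be the event that the episode is quiet, and put $V=(m_{\tau'}/m_0)^q\mathbf 1_{\mathcal Q}$. By (5), $V\le(CG)^q$.

A quiet episode ends at the lower threshold, at the upper threshold, or at a time $\ell<\varrho$. The run with the timer disabled is independent of $\ell$. Put $\chi=\max\{0,q/2-1\}$. Any $N$ nonnegative numbers satisfy $\frac1N\sum z_i^q\le N^\chi(\frac1N\sum z_i^2)^{q/2}$. Averaging over $\ell$ and using Lemma 3.3, we get

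$$\mathbb E_\ell V\le\frac18+(CG)^q\,\mathbf 1\{G\le C\sqrt NZ\}+CN^\chi Z^qe^{-\eta N/(CZ)}.$$

The second term is at most $CG^{q-p}N^{p/2}Z^p=CN^{-p/2}Z^p$. Since $\eta N\ge N^{1/4}$ and $e^{-z}\le Cz^{-(p-q)}$, the third is at most $CN^{\chi-(p-q)/4}Z^p$. This exponent of $N$ is negative by the choice of $p$.

Use these bounds on $\Omega$, and $V\le(CG)^q$ on $\Omega^c$. By (11), $\mathbb EV\le1/8+o(1)$. We can therefore fix $N$ so that every episode satisfies

$$\mathbb E\big[m_{\tau'}^q\mathbf 1_{\mathcal Q}\mid\text{past at }\tau\big]\le m_\tau^q/4. \tag{12}$$

This is trivial if $m_\tau=0$ or $D_\tau>\vartheta m_\tau$. From now on, constants may depend on $N$.

*Step 4: summing over episodes.* Let $\lambda\in(\delta,1]$ satisfy $\lambda^{-2N}\le2$, and let $S$ be a bounded stopping time of the signals. Denote the starting times by $0=\tau_0<\tau_1<\cdots$, and put $U_i=\lambda^{-\tau_i}m_{\tau_i}^q\mathbf 1\{\tau_i\le S\}$. By (6) and (12),

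$$\mathbb EU_{i+1}\le\frac12\mathbb EU_i+C\,\mathbb E\Big[\mathbf 1\{\tau_{i+1}\le S\}\sum_{t=\tau_i}^{\tau_{i+1}}\lambda^{-t}D_t^q\Big].$$

Iterate, sum over $i$, and use (5) inside each episode. This gives

$$\mathbb E\sum_{t\le S}\lambda^{-t}m_t^q\le C_1\,\mathbb E\Big[m_0^q+\sum_{t\le S}\lambda^{-t}D_t^q\Big]. \tag{13}$$

The same argument applies, conditionally on the past, if the normalized policy is switched on at a later stopping time.

Take $\lambda<1$ and $S=t$. Since $m_0\le LD_0$, we get $\mathbb Em_t^q\le C\sum_{i\le t}\lambda^{t-i}\mathbb ED_i^q$. Jensen's inequality gives $D_i^q\le C\sum_{j\le i}\delta^{i-j}d_j^q$. As $\delta<\lambda$, (2) follows from (4) and (5). ∎

**Corollary 3.6.** Let Assumptions 2.3 and 2.4 hold. Some policy satisfies (W) on $\mathcal P$ if and only if some deterministic policy is exponentially ISS on $\mathcal P$. Moreover, the following are equivalent:

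1. For every $r\ge1$, some policy satisfies (G$_r$).
2. For every $r\ge1$, some policy satisfies (M$_r$).
3. For every $q\ge1$, some policy is exponentially ISS in $q$-th mean.

*Proof.* Theorems 3.4 and 3.5 lead from regret to stability. Conversely, a deterministic exponentially ISS policy has uniformly bounded stage costs on nominal data. For randomized policies, (2) with $q=2r$ bounds $\mathbb Ec_t^r$ uniformly, for nominal and for Gaussian data. Minkowski's inequality and $J_T^\star\ge0$ complete the proof. ∎

**Remark 3.1.** Reactive disturbances include modelling errors. Suppose a nonlinear, time-varying error produces $d_t\le\varepsilon(\|x_{t-1}\|+\|u_{t-1}\|)$ for $t\ge1$. Then (2) and induction give

$$\mathbb E(\|x_t\|+\|u_t\|)^q\le C(\lambda+C\varepsilon^q)^t\,\mathbb Ed_0^q.$$

The normalized policy thus has a positive robustness margin, whether or not $\mu$ has one.

### 3.4 Policies with Sublinear Regret

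Frequent restarts discard what the policy has learned. We now show how to keep its regret rate.

For each system, let $\Pi$ be a nonempty set of linear output feedback controllers with zero initial internal state. We require that their matrices have norm at most $L$, and that their closed-loop transition matrices satisfy $\|\Phi(t,i)\|\le L\delta^{t-i}$. A time shift of a controller in $\Pi$ must belong to the set of the shifted system. Let $\mathcal R_T^\Pi=J_T-\inf_{\pi\in\Pi}J_T(\pi)$.

**Theorem 3.7.** Let Assumptions 2.3 and 2.4 hold, and let $|c_t(z)-c_t(z')|\le\overline M(\|z\|+\|z'\|)\|z-z'\|$ for all output-input pairs $z,z'$. Fix $\alpha\in(0,1)$ and $k\ge0$. Suppose that for each $X\ge1$ there is $C_X\ge1$ such that, for all large $T$, a policy is available with

$$\mathbb P\big(\mathcal R_T^\Pi>C_XT^\alpha\log^kT\big)\le e^{-\log^2T}$$

for all systems in $\mathcal P$, all $\|x_0\|\le X$ and all fixed disturbances with $\|w_t\|,\|e_t\|\le1$.

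Then for each $\Gamma\in[1,\infty]$ there is a policy that uses these as black boxes and has the following properties, for all $T\ge2$ and with $C$ independent of $\Gamma$.

(a) For nominal data, $\mathbb E\mathcal R_T^\Pi\le C\big(T^\alpha\log^kT+T/\Gamma^2\big)$.

(b) If $\Gamma<\infty$, then for all initial states and reactive disturbances, $\mathbb E\sum_{t\le T}\|x_t\|^2\le C\Gamma^2\,\mathbb E\sum_{t\le T}d_t^2$.

(c) For nominal data, $\mathbb E\sum_{t\le T}\|x_t\|^2\le C\sum_{t\le T}d_t^2$.

*Proof.* The hypothesis implies (H). Let $\mathcal S$ be the normalized policy of Theorem 3.5 for $q=2$, and let $C_1\ge1$ be the constant in (13) for $\lambda=1$. Nominal data satisfy $D_t\le\bar D:=2/(1-\delta)$. For a level $Y\ge1$ chosen below, put

$$X=\kappa(Y+\bar D),\quad N_j=2^j,\quad R_j=C_X(2N_j)^\alpha\log^k(2N_j),\quad \beta_j=R_j+N_j/\Gamma^2.$$

The policy runs cycles $j=j_0,j_0+1,\dots$ of four stages. A stage on $[t_0,t_1]$ chooses $u_{t_0},\dots,u_{t_1-1}$. Its *weight* is $\sum_{t=t_0}^{t_1}m_t^2$, and its cost is at most $C$ times its weight. The stages are:

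1. *Audit.* Run $\mathcal S$ until the weight reaches $\beta_j$.
2. *Settle.* Run $\mathcal S$ until $m_t\le Y$.
3. *Learn.* Run a fresh copy of the given policy for radius $X$ and horizon $2N_j$, on the true outputs and costs. Clip its inputs to norm $Y\sqrt{N_j}$. Abort if the weight exceeds $Y^2N_j$. Otherwise stop once at least $N_j$ steps have passed and $m_t\le Y$.
4. *Settle.* Run $\mathcal S$ until $m_t\le Y$.

The audit checks that the disturbances have supplied enough energy to pay for the learning stage.

A learning stage lasts between $1$ and $2N_j$ steps, so each time belongs to at most five stages. By (4), its weight is always at most

$$C(N_j+D_{t_1}^2). \tag{14}$$

Below, stages are truncated at the horizon under consideration.

*Learning stages for nominal data.* Condition on the past at $t_0$. By (4), $\|x_{t_0}\|\le X$. Consider the copy without clipping or stopping. For each $i\le2N_j$, apply its guarantee to the disturbances that agree with the true ones until $y_{t_0+i}$ is measured and vanish afterwards. Call the stage *successful* if all these guarantees hold. For large $j_0$, a union bound shows that failure has probability at most $1/N_j$.

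Costs are nonnegative, and the benchmark loops are exponentially stable. On success we therefore have two conclusions for every $i\le2N_j$. First, the cost up to time $t_0+i$ exceeds that of any $\pi\in\Pi$, restarted at $t_0$, by at most $R_j+C$. Second,

$$\sum_{t=t_0}^{t_0+i}m_t^2\le C_2\Big(X^2+R_j+\sum_{t=t_0}^{t_0+i}d_t^2\Big), \tag{15}$$

where $C_2$ depends only on $L,\delta,\underline M,\overline M$.

Choose $Y^2=\max\{13C_2,\,2C_1\bar D^2\}$. Then enlarge $j_0\ge2$ so that, for all $j\ge j_0$,

$$X^2+R_j\le N_j,\qquad R_j\ge2C_1Y^2,\qquad R_{j+1}\le2R_j.$$

Since $d_t\le2$, the right side of (15) is at most $Y^2N_j$. A successful stage is thus neither clipped nor aborted.

The restarted trajectory of $\pi$ and its trajectory from time $0$ are bounded and approach each other exponentially. Their costs differ by at most $C$. Hence a successful stage contributes at most $R_j+C$ to the regret, simultaneously for all $\pi$.

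*Proof of (a).* By (4) and (5), $m_{t+1}\le C(m_t+\bar D)$ while $\mathcal S$ runs. Audit $j$ therefore has weight at most $C\beta_j$.

In a settling stage of weight $W$ we have $m_t>Y$ before the last time, so $\sum_tD_t^2\le\bar D^2(1+W/Y^2)$. By (13) and the choice of $Y$, the conditional mean of $W$ is at most $2C_1(m_{t_0}^2+\bar D^2)$. Here $m_{t_0}^2$ is at most the weight of the preceding stage. By (14), failure of the learning stage adds at most $C$ in expectation. Given that cycle $j$ begins, it thus contributes at most $C\beta_j$ to the expected regret.

Let $j_T$ be the first $j\ge j_0$ with $N_j>T$. Cycle $j_T+i$ can begin by time $T$ only after $i$ consecutive failures, which has probability at most $4^{-i}$. Since $\beta_{j+1}\le2\beta_j$,

$$\mathbb E\mathcal R_T^\Pi\le C\sum_{j=j_0}^{j_T}\beta_j\le C\big(T^\alpha\log^kT+T/\Gamma^2\big).$$

*Proof of (b).* Put $\mathcal D=\mathbb E\sum_{t\le T}D_t^2\le C\,\mathbb E\sum_{t\le T}d_t^2$, and assume this is finite. Let $\mathcal A$ be the total weight of the audits up to time $T$.

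The first audit starts with $m_0\le LD_0$. Every later audit starts with $m_{t_0}\le Y$ and follows a completed audit, whose weight is at least $2C_1Y^2$. Summing (13) over the at most $T+1$ audits shows that $\mathbb E\mathcal A$ is finite and that $\mathbb E\mathcal A\le\frac12\mathbb E\mathcal A+C\mathcal D$. Hence $\mathbb E\mathcal A\le C\mathcal D$.

Learning stage $j$ follows an audit of weight at least $N_j/\Gamma^2$. By (14), the learning stages have total expected weight at most $C\Gamma^2\mathcal D$. By (13), the same bound holds for the settling stages. Thus $\mathbb E\sum_{t\le T}m_t^2\le C\Gamma^2\mathcal D$, and (4) gives (b).

*Proof of (c).* Repeat the proof of (b), but use (15) for successful stages and (14) only for failed ones. Given its past, learning stage $j$ then has expected weight at most $C(R_j+\mathbb E\sum_td_t^2)$, with the sum taken over the stage. Since $R_j$ is at most the weight of the preceding audit, the factor $\Gamma^2$ disappears. ∎

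With $\Gamma=\infty$, the original regret rate is retained together with a finite gain on nominal data. For reactive disturbances, the next section shows that the term $T/\Gamma^2$ is necessary.

## 4. Scalar Example

Consider the two systems $x_{t+1}=Bu_t+w_t$, $y_t=x_t+e_t$, with $B\in\{1,-2\}$. The cost is $y^2+2u^2$, and $\Pi$ contains only the controller $u_t=-y_t/(2B)$. When $|w_t|,|e_t|\le1$, the input $u_0=2$ reveals $B$, because $y_1\ge0$ for $B=1$ and $y_1\le-2$ for $B=-2$. Following the benchmark afterwards gives bounded regret, so Theorem 3.7 applies.

**Proposition 4.1.** Suppose a possibly randomized policy satisfies $\mathbb E\sum_{t\le T}x_t^2\le\Gamma^2\,\mathbb E\sum_{t\le T}d_t^2$ on this family for all reactive disturbances. Then, for $B=1$ and some nominal data,

$$\mathbb E\mathcal R_T^\Pi\ge\frac{2T}{3(9\Gamma^2+1)}-1.$$

*Proof.* Take $B=1$, $x_0=0$, $e=0$ and $w_t=1$. Put $w'_t=1+3u_t$. Then

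$$J_T\ge\sum_{t<T}\big((1+u_t)^2+2u_t^2\big)=\frac23T+\frac13\sum_{t<T}(w'_t)^2.$$

The benchmark has cost $\frac23\sum_{t=1}^T(1-(-1/2)^t)^2\le\frac23T+1$. Hence $\mathcal R_T^\Pi\ge\frac13\sum_{t<T}(w'_t)^2-1$.

The system $B=-2$ with the reactive disturbance $w'$ produces the same states and inputs. Moreover, $9x_{t+1}^2=(2+w'_t)^2\ge2-(w'_t)^2$. The gain bound therefore gives $2T\le(9\Gamma^2+1)\,\mathbb E\sum_{t<T}(w'_t)^2$, and the claim follows. ∎

## 5. Conclusions

For shift-invariant families of uniformly bounded, stabilizable and detectable linear systems with costs of quadratic growth, any policy with linear regret can be turned into a robustly and exponentially stabilizing one. The construction needs only the constants in these assumptions and in the regret bound. Stability holds surely under a worst-case bound, and in $q$-th mean otherwise. For locally Lipschitz costs, a sublinear high-probability regret rate can be retained at an additional cost of order $T/\Gamma^2$ for a gain of order $\Gamma$, and this order is optimal.

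Some questions remain. We do not know whether linear expected regret alone gives stability at the endpoint $q=2$, and we do not claim that the gain in Theorem 3.4 is optimal. The Gaussian hypothesis concerns actuator and sensor noise, so it does not cover bounds proved only for independent process noise with exact state measurements. Finally, the rescaling uses linearity of the system, and its analogue for nonlinear systems is open.
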